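\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem*{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Diff}{\operatorname{Diff}}
\newcommand{\Ham}{\operatorname{Ham}}
\newcommand{\Flow}{\operatorname{Flow}}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\area}{\operatorname{area}}

\title{Single-Commutator Generation of Diffeomorphisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every element of the identity component of the group of compactly supported smooth diffeomorphisms of $\R^d$ is a single commutator, in every dimension. We prove the same for the identity component of the diffeomorphism group of the sphere $S^d$ when $d\ge2$. For $d\ge2$, both results hold in every class $C^r$ with $1\le r\le\infty$ and $r\ne d+1$. This replaces the bounds two and four of Burago, Ivanov and Polterovich by the optimal value one. On the other hand, we show that the statement fails for the commutator subgroup of the compactly supported area-preserving diffeomorphisms of the plane. The proofs also show that every element of Thompson's group $V$ is a commutator, and that the same holds in the identity component of the compactly supported contactomorphisms of the standard $\R^{2n+1}$.
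\end{abstract}

\noindent\textbf{Keywords:} Commutator Width; Ore Property; Diffeomorphism Groups; Autonomous Flow; Uniform Perfectness.

\noindent\textbf{MSC (2020):} 57S05, 58D05, 20F12, 37C15.

\tableofcontents

\section{Introduction}

Products of commutators arise in the theory of finite and compact groups~\cite{Ore,Goto,LOST}, in the construction of foliations and flat bundles~\cite{Thurston,EHN}, and in the geometry of diffeomorphism groups~\cite{BIP}. The \emph{commutator width} of a group is the least $n$ such that each element of its commutator subgroup is a product of $n$ commutators $[a,b]=aba^{-1}b^{-1}$. Ore~\cite{Ore} conjectured that every non-abelian finite simple group has width one, and this was proved by Liebeck, O'Brien, Shalev and Tiep~\cite{LOST}. Compact connected semisimple Lie groups also have width one~\cite{Goto}.

For infinite simple groups the analogous statement can fail. Barge and Ghys~\cite{BargeGhys} found simple groups of symplectic diffeomorphisms with infinite width. Bowden, Hensel and Webb~\cite{BHW} showed that the width of $\Diff^\infty(\Sigma)_0$ is infinite for every closed orientable surface $\Sigma$ of positive genus.

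On the other hand, the groups $\Diff^r_c(\R^d)_0$ and $\Diff^r(S^d)_0$ are simple for $r\neq d+1$ by the work of Thurston and Mather~\cite{Thurston,Mather}, and their widths are finite. For $r=\infty$, Burago, Ivanov and Polterovich bounded these widths by two and four respectively~\cite[Theorems 1.18 and 1.13]{BIP}. Tsuboi obtained bounds of the same kind in class $C^r$, and for all closed manifolds of dimension other than two and four~\cite{Tsuboi08,Tsuboi12}.

For homeomorphisms the optimal bound is known. A compactly supported homeomorphism of $\R^d$ is one commutator by the classical infinite repetition argument, cf.~\cite{Anderson,Mather71}, and Tsuboi~\cite{Tsuboi13} proved that the identity component of the homeomorphism group of $S^d$ has width one. Both proofs repeat a map infinitely often at smaller and smaller scales, and the result is in general not differentiable at the limit point. To our knowledge, the following question has remained open for all $d\ge2$ and $r\ge1$.

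\begin{question}
Is every element of $\Diff^r_c(\R^d)_0$, and of $\Diff^r(S^d)_0$, a single commutator?
\end{question}

Uniform bounds also appear in the work of Rouhvarzi and Kratsios~\cite{RK} on generation by autonomous flows. They combine Thurston's theorem with the boundedness theorem of~\cite{BIP} to bound, independently of the target, the number of flows needed to represent a compactly supported diffeomorphism. The number of blocks in their Neural ODE model can therefore be fixed before the target is known.

A uniform bound plays a similar role here. Given $f$, we build a pair of diffeomorphisms whose commutator equals $f$ up to an error supported in a ball. Into this pair we install a fixed arrangement of ten balls, which accepts four free parameters. On the sphere, installing the arrangement changes the error, and we have no control over how. This does no harm: every possible error is a product of two commutators, and four parameters suffice to cancel any such product. Only finitely many compositions are used, so no regularity is lost.

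Two further ideas come from earlier work. Comparing a strongly contracting map $b$ with $fb$ is the idea of Tsuboi's proof for homeomorphisms~\cite{Tsuboi13}. Collecting factors along disjoint translates of a set is a standard device, see~\cite{Anderson,DV} and~\cite[Lemma 2.5]{BIP}. The new ingredients are the arrangement of balls and the criterion it yields (Proposition~\ref{prop:criterion}).

\subsection{Main Contributions}

\subsubsection{Compactly Supported}
Our negative result (Theorem~\ref{thm:area}) shows that the area-preserving group of the plane has width exactly two. The displacement hypothesis behind the known upper bound is therefore not enough to give width one.

Our positive result (Theorem~\ref{thm:euclid}) answers the Question affirmatively on $\R^d$ for all $d\ge2$ and $r\ne d+1$. Smooth diffeomorphisms of the line (Proposition~\ref{prop:line}) and contactomorphisms (Theorem~\ref{thm:contact}) are also covered.

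\subsubsection{Defined on the Sphere}
Theorem~\ref{thm:sphere} answers the Question affirmatively on $S^d$ for all $d\ge2$ and $r\ne d+1$. Its proof also gives width one for Thompson's group $V$ (Theorem~\ref{thm:V}), for which the best earlier bound we know is two~\cite{DV}.

\section{Preliminaries}

\subsection{Background}

Throughout, $1\le r\le\infty$. For a manifold $M$, let $\Diff^r_c(M)_0$ be the group of $C^r$ diffeomorphisms joined to the identity by a compactly supported isotopy. When $M$ is $\R^d$ or $S^d$, a \emph{ball} is the image of a closed round ball under an element of this group. We use four known results.

\begin{fact}[Perfectness; \cite{Thurston,Mather}, see also~\cite{Banyaga}]\label{fact:perfect}
If $r\ne d+1$, then $\Diff^r_c(\R^d)_0$ equals its commutator subgroup.
\end{fact}

\begin{fact}[Uniform Bound; {\cite[Theorem 2.2(i)]{BIP}}]\label{fact:two}
Let $H\le G$ be groups, and let $h$ be a product of $m$ commutators in $H$. If for some $F\in G$ the subgroups $F^jHF^{-j}$, $0\le j\le m$, commute pairwise, then $h$ is a product of two commutators in $G$.
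\end{fact}

On $\R^d$ one can take for $F$ the flow of a constant vector field cut off far away. Hence every element of the commutator subgroup of $\Diff^r_c(\R^d)_0$ is a product of two commutators.

\begin{fact}[Disc Theorem; \cite{Palais,Cerf}]\label{fact:disc}
Let $M$ be $\R^d$ or $S^d$ with $d\ge2$, and let $O\subseteq M$ be open and connected. Let $B_1,\dots,B_n\subset O$ be disjoint balls, and let $h_1,\dots,h_n\in\Diff^r_c(M)_0$ be such that the balls $h_i(B_i)$ are disjoint and lie in $O$. Then some $h\in\Diff^r_c(O)_0$ agrees with $h_i$ on $B_i$ for every $i$.
\end{fact}

The usual statement is the case $n=1$. The general case follows by placing the balls one at a time, since removing finitely many disjoint balls does not disconnect $O$.

\begin{fact}[Isotopies Fixing a Ball; \cite{Cerf}]\label{fact:rel}
If $h\in\Diff^r(S^d)_0$ is the identity on a ball $B$, then $h$ is isotopic to the identity through diffeomorphisms that are the identity on $B$.
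\end{fact}

Indeed, restriction to $B$ fibres the orientation-preserving diffeomorphisms over the space of orientation-preserving embeddings of $B$, and $SO(d+1)$ maps to this space by a homotopy equivalence. So $\pi_0$ of the fibre injects into $\pi_0$ of the total space.

\subsection{Notation}\label{sec:notation}

Let $G$ be a group of bijections of a set $\Omega$. Products are compositions, with the right factor applied first.

\begin{itemize}
\item $\Flow(\xi)$ is the time-one map of an autonomous vector field $\xi$.
\item For $S\subseteq\Omega$, $G(S)$ is the subgroup of elements fixing every point outside $S$. Subgroups of disjoint sets commute. If $h\in G(S)$ and $c\in G$, then $chc^{-1}$ lies in $G(c(S))$ and depends only on $h$ and $c|_S$.
\item A \emph{trap} for $f\in G$ is a pair $(b,U)$, with $b\in G$ and $U\subseteq\Omega$, such that
\[
U\cap f(U)=\emptyset,\qquad b\bigl(U\cup f(U)\bigr)\subseteq U .
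\]
We then write $U^{\pm}=f^{\pm1}(U)$ and $\beta=fb$. Thus $\beta(U\cup U^+)\subseteq U^+$.
\item A trap determines the set $W=\beta^4(U^+)$ and the ten sets
\[
P_k=b^k(W),\qquad Q_k=\beta^kb^5(W),\qquad 0\le k\le4 .
\]
By Lemma~\ref{lem:disjoint}, these ten sets are pairwise disjoint, and
\[
K:=W\cup Q_1\cup\dots\cup Q_4\subseteq U^+,\qquad Q_0\cup P_1\cup\dots\cup P_4\subseteq U .
\]
\item Let $\pi$ be the permutation $(1\,2)(3\,4)$. The \emph{wiring} of the trap is the injection $\varphi:K\to U$ defined by
\begin{equation}\label{eq:wiring}
\varphi(w)=b^5(w),\qquad \varphi\bigl(\beta^kb^5(w)\bigr)=b^{\pi(k)}(w)\qquad(w\in W,\ 1\le k\le4).
\end{equation}
It sends $W$ onto $Q_0$, and $Q_k$ onto $P_{\pi(k)}$.
\end{itemize}

For fixed $f$ and $U$, both $K$ and $\varphi$ depend only on the restriction of $b$ to $U\cup U^+$. If $U$ is a ball, then $K$ is a union of five disjoint balls, and on each of them $\varphi$ agrees with an element of $G$.

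\section{First Case: Compactly Supported on $\R^d$}

\subsection{Negative Result}

Let $\Ham_c(\R^2)$ be the group of compactly supported Hamiltonian, equivalently area-preserving, smooth diffeomorphisms of the plane. Its commutator subgroup is the kernel of the Calabi homomorphism~\cite{Banyaga}. On an autonomous flow, this homomorphism is the integral of the compactly supported Hamiltonian.

\begin{theorem}\label{thm:area}
The commutator width of $\Ham_c(\R^2)$ is exactly two.
\end{theorem}

\begin{proof}
The upper bound follows from Fact~\ref{fact:two}, using a cut-off Hamiltonian translation.

Choose $\omega\in C_c^\infty((0,1))$ with $\int s^3\omega(s)\,ds=0$ and $\int s\,\omega(s)\,ds\neq0$. Let $f_t$ rotate the circle $|x|=s$ by the angle $t\omega(s)$. Its Hamiltonian satisfies $H'(s)=\pm s\,\omega(s)$, so $\int sH(s)\,ds=0$ by integration by parts. Thus every $f_t$ lies in the commutator subgroup.

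Let $\tau$, $\Delta$ and $\rho$ be as in Appendix~\ref{app:negative}. For $|x|=s$, the path $t\mapsto Df_t(x)$ is the rotation by $t\omega(s)$ times a unipotent one-parameter group. Hence $|\tau(\widetilde Df_t(x))-t\omega(s)|\le\Delta$. Integrating over the unit disc gives $|\rho(f_t)|\to\infty$ as $t\to\infty$. By Lemma~\ref{lem:ruelle}, $f_t$ is not a commutator for large $t$.
\end{proof}

\subsection{Positive Results}

The following criterion is purely algebraic. It is proved in Appendix~\ref{app:positive}.

\begin{proposition}[One-Commutator Criterion]\label{prop:criterion}
Let $G$ be a group of bijections of a set, let $f\in G$, and let $(b,U)$ be a trap for $f$ with wiring $\varphi:K\to U$. Suppose that some $a_0\in G$ satisfies:
\begin{enumerate}[(i)]
\item $a_0=\varphi$ on $K$;
\item the error $e=[a_0,b]f^{-1}$ is a product of two commutators of elements of $G(U^+)$.
\end{enumerate}
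Then $f$ is a commutator in $G$.
\end{proposition}

\begin{theorem}[One Commutator on Euclidean Space]\label{thm:euclid}
Let $d\ge2$, $1\le r\le\infty$ and $G=\Diff^r_c(\R^d)_0$. Every element of the commutator subgroup of $G$ is a commutator in $G$. In particular, if $r\ne d+1$, then every element of $G$ is a commutator.
\end{theorem}

\begin{proof}
Let $f\ne\id$ lie in the commutator subgroup. By Fact~\ref{fact:two}, $f$ is a product of two commutators of elements supported in the interior of a closed round ball $D$ centred at $0$.

\emph{Step 1: three disjoint balls.}
We claim that $f^2\ne\id$. Suppose otherwise, and consider the closed, non-empty set of points $x$ with $f(x)=x$ and $Df(x)=I$. Near such a point the map $\psi=(\id+f)/2$ is injective, and $\psi\circ f=\psi$, so $f=\id$ near $x$. The set is therefore open, and $f=\id$, a contradiction.

Hence there is a ball $U\subset\inter D$ such that $U$, $U^+=f(U)$ and $U^-=f^{-1}(U)$ are pairwise disjoint. All three lie in $\inter D$.

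\emph{Step 2: two commuting flows.}
Let $z_0\in G$ be the time-one map of a cut-off rotation field, equal on $3D$ to the half-turn $(x_1,x_2,x')\mapsto(-x_1,-x_2,x')$. The conclusion is invariant under conjugation. By Fact~\ref{fact:disc}, we may conjugate $f$ by a map supported in $\inter D$, and move $U$ along with it, so that
\[
0\in\inter U,\qquad z_0(U^+)\cap(U\cup U^+)=\emptyset .
\]
Let $b_0=\Flow(-t\chi(x)x)$, where $\chi$ is a radial bump function equal to $1$ on $D$ and supported in $2D$. Then $b_0$ commutes with $z_0$, and $b_0(D)\subseteq U$ for large $t$. Thus $(b_0,U)$ is a trap for $f$. Let $\varphi:K\to U$ be its wiring.

\emph{Step 3: installing the wiring.}
The five balls forming $z_0(K)$ lie in $\inter D\setminus(U\cup U^+)$. So do the five balls forming $f^{-1}\varphi(K)\subseteq U^-$. Fact~\ref{fact:disc} gives $h\in G(D)$ with
\[
h=\id\ \text{ on }U\cup U^+,\qquad hz_0=f^{-1}\varphi\ \text{ on }K .
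\]
Set
\[
b=hb_0h^{-1},\qquad z=hz_0h^{-1},\qquad a_0=fz .
\]
Then $b(D)\subseteq U$, and $b=b_0$ on $U\cup U^+$. Hence $(b,U)$ is a trap with the same wiring. On $K$ we have $a_0=fhz_0=\varphi$, which is condition (i).

Since $z$ commutes with $b$, we have, with $\beta=fb$,
\[
[a_0,b]f^{-1}=fbf^{-1}b^{-1}f^{-1}=\beta f^{-1}\beta^{-1}.
\]
As $\beta(D)\subseteq U^+$, this is a product of two commutators in $G(U^+)$, which is condition (ii). Proposition~\ref{prop:criterion} shows that $f$ is a commutator. The last assertion follows from Fact~\ref{fact:perfect}.
\end{proof}

On the line, Fact~\ref{fact:disc} is false. There the smooth case is a short consequence of Herman's theorem. It may be known to experts, and we prove it in Appendix~\ref{app:line} for completeness.

\begin{proposition}\label{prop:line}
Every element of $\Diff_c^\infty(\R)_0$ is a commutator.
\end{proposition}

\subsection{Contactomorphisms}

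Give $\R^{2n+1}$, $n\ge1$, the contact structure $\ker\bigl(du+\sum_i(x_i\,dy_i-y_i\,dx_i)\bigr)$.

\begin{theorem}\label{thm:contact}
In the identity component $G$ of the group of compactly supported smooth contactomorphisms of $\R^{2n+1}$, every element is a commutator.
\end{theorem}

\begin{proof}
We check the ingredients of the proof of Theorem~\ref{thm:euclid}. The group $G$ is perfect~\cite{Rybicki}. A contact vector field can be cut off by cutting off its contact Hamiltonian, so Fact~\ref{fact:two} applies with a cut-off translation in $u$.

Let a ball now mean the image of the closed unit ball under an element of $G$. The contact dilations $(x,y,u)\mapsto(\lambda x,\lambda y,\lambda^2u)$ and the transitivity of $G$ give arbitrarily small balls around every point. The contact disc theorem~\cite[Theorem 2.6.7]{Geiges} says that two coorientation-preserving contact embeddings of the closed unit ball into a connected contact manifold differ by an ambient contact isotopy, which can be taken compactly supported. Applied to one ball at a time, it gives Fact~\ref{fact:disc} for $G$.

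For $z_0$, cut off the contact flow that rotates all the $(x_i,y_i)$-planes, so that $z_0(x,y,u)=(-x,-y,u)$ on $3D$. For $b_0$, multiply the Hamiltonian of the contracting dilation flow by $\chi$, and flow for a long time. This Hamiltonian is $z_0$-invariant, so $b_0$ and $z_0$ commute. The three steps now apply without change.
\end{proof}

\section{Second Case: Defined on $S^d$}

\subsection{Positive Results}

A diffeomorphism of the sphere need not be the identity on any open set, and it may be an involution. We therefore replace the commuting pair of the previous section by a pair whose commutator matches $f$ on one ball. The error is then no longer conjugate to $f^{-1}$, and it depends on the wiring. This is where the uniformity in Fact~\ref{fact:two} is essential.

\begin{theorem}[One Commutator on the Sphere]\label{thm:sphere}
Let $d\ge2$, $1\le r\le\infty$ and $r\ne d+1$. Every element of $G=\Diff^r(S^d)_0$ is a commutator in $G$.
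\end{theorem}

\begin{proof}
Let $f\neq\id$.

\emph{Step 1: the trap.}
The points moved by $f$ form an infinite open set. Choose two of them, $p$ and $q$, with $\{f^{-1}(q),q\}\cap\{f^{-1}(p),p,f(p)\}=\emptyset$. Take small balls $U$ and $R$ around $p$ and $q$, and put $U^\pm=f^{\pm1}(U)$ and $R^-=f^{-1}(R)$. Then
\[
U\cap U^\pm=\emptyset,\qquad R\cap R^-=\emptyset,\qquad (R\cup R^-)\cap(U^-\cup U\cup U^+)=\emptyset .
\]
The balls $U^-$ and $U^+$ are allowed to meet. Put $D=S^d\setminus R$. Let $b_0$ be a long-time map of the conformal flow with source $q$ and sink $p$, so that $b_0(\overline D)\subset\inter U$. Then $(b_0,U)$ is a trap for $f$. Let $\varphi:K\to U$ be its wiring.

\emph{Step 2: installing the wiring.}
The sets $U,K,R$ are pairwise disjoint, and so are $U,f^{-1}\varphi(K),R^-$. Fact~\ref{fact:disc} gives $y\in G$ with
\[
y=\id\ \text{ on }U,\qquad y=f^{-1}\varphi\ \text{ on }K,\qquad y=f^{-1}\ \text{ on }R .
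\]
Set
\[
z=b_0^{-1}yb_0,\qquad h=f^{-1}zf,\qquad b=hb_0,\qquad \beta=fb,\qquad a_0=\beta zb^{-1}=fhyh^{-1}.
\]
Since $y$ is the identity on $b_0(D)$, we have $z\in G(R)$, and hence $h\in G(R^-)$. In particular, $h$ is the identity on $U^-\cup U\cup U^+\cup R$. This has three consequences:
\begin{itemize}
\item $b=b_0$ on $\overline D$, so $(b,U)$ is a trap with the same wiring;
\item on $K$ we have $a_0=fy=\varphi$, which is condition (i) of Proposition~\ref{prop:criterion};
\item on $R$ we have $a_0=fhf^{-1}=z$.
\end{itemize}

\emph{Step 3: the error.}
Since $z(R)=R$, the last item shows that $za_0^{-1}$ is the identity on $R$. Moreover,
\[
e=[a_0,b]f^{-1}=a_0ba_0^{-1}\beta^{-1}=\beta\,(za_0^{-1})\,\beta^{-1},
\]
because $a_0b=\beta z$. So $e$ is the identity on the ball $\beta(R)$. The closure of the complement of this ball is $\beta(\overline D)\subset\inter U^+$. By Fact~\ref{fact:rel}, $e$ belongs to $\Diff^r_c(\inter U^+)_0\cong\Diff^r_c(\R^d)_0$. By Facts~\ref{fact:perfect} and~\ref{fact:two}, it is a product of two commutators in that group. This is condition (ii), so $f$ is a commutator.
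\end{proof}

\begin{corollary}\label{cor:bundles}
Let $G$ be as in Theorem~\ref{thm:sphere}, and let $\Sigma$ be a compact connected oriented surface of positive genus with $n\ge1$ boundary circles. Any $f_1,\dots,f_n\in G$ are the boundary holonomies of a flat $S^d$-bundle over $\Sigma$ with holonomy in $G$.
\end{corollary}

\begin{proof}
The only relation in the standard presentation of $\pi_1(\Sigma)$ equates the product of the boundary loops with the product of the commutators of the handles. Write $f_1\cdots f_n$ as a commutator on the first handle, and send the other handle generators to the identity.
\end{proof}

\subsection{Thompson's Group $V$}

Recall that $V$ consists of the homeomorphisms of $\{0,1\}^{\mathbb N}$ given by finitely many prefix replacements, and that it is simple and non-abelian~\cite{CFP}.

\begin{theorem}\label{thm:V}
Every element of $V$ is a commutator.
\end{theorem}

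\begin{proof}
Let a ball mean a non-empty proper clopen set. Any two non-empty clopen sets can be cut into the same number of cylinders, so there is a prefix-replacement bijection between them. Hence $V(S)\cong V$ for each ball $S$, and every prefix-replacement bijection between two balls extends to an element of $V$.

Now follow the proof of Theorem~\ref{thm:sphere}. The extension property gives $b_0$, which we choose with $b_0(D)\subsetneq U$. It also gives $y$, since the prescribed domain of $y$ misses $R^-$ and the prescribed image misses $R$. The error lies in the perfect group $V(S)$, where $S=\beta(D)\subsetneq U^+$. For every $m$, some element of $V(U^+)$ cyclically permutes $S$ and $m$ disjoint balls in $U^+\setminus S$. Fact~\ref{fact:two} then gives condition (ii) of Proposition~\ref{prop:criterion}.
\end{proof}

\section{Comparison of Domains}

\paragraph{Negative Result.}
A trap compresses two disjoint copies of a set into one of them, which is impossible for a set of finite positive invariant measure. Theorem~\ref{thm:area} shows that in the area-preserving plane the conclusion fails along with the method.

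\paragraph{Positive Results.}
On $\R^d$ the error is conjugate to $f^{-1}$, so the statement about the commutator subgroup holds for every $r$. On $S^d$ the error is a new diffeomorphism, and perfectness is needed to process it. In both cases the restriction $r\ne d+1$ enters only through Fact~\ref{fact:perfect}.

\paragraph{Remaining Cases.}
We do not treat the circle, or the line in finite regularity, because the wiring does not preserve the order of the balls. On any other manifold of dimension $d\ge2$, with $r\ne d+1$, Theorem~\ref{thm:euclid} shows that a diffeomorphism compactly isotopic to the identity inside an open ball is one commutator. We do not determine the width of the whole group there.

\appendix

\section{Negative Result Lemma}\label{app:negative}

Let $\tau:\widetilde{SL}_2(\R)\to\R$ be the translation number, normalized to equal $\theta$ on the lifted rotation by $\theta$. It is continuous, it vanishes on unipotent one-parameter subgroups, and for some constant $\Delta$,
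\[
\tau(A^{-1})=-\tau(A),\qquad|\tau(AB)-\tau(A)-\tau(B)|\le\Delta .
\]
For $h\in\Ham_c(\R^2)$, let $\widetilde Dh:\R^2\to\widetilde{SL}_2(\R)$ be the continuous lift of $Dh$ that is trivial near infinity. These lifts obey the chain rule. Following Ruelle~\cite{Ruelle} and Barge and Ghys~\cite{BargeGhys}, put
\[
\rho(h)=\int_{\R^2}\tau\bigl(\widetilde Dh(x)\bigr)\,dx .
\]

\begin{lemma}\label{lem:ruelle}
If a commutator $f=[a,b]$ in $\Ham_c(\R^2)$ is supported in a closed disc $B$, then $|\rho(f)|\le3\Delta\area(B)$.
\end{lemma}

\begin{proof}
If $h$ is supported in a smooth closed disc $E$, then $\widetilde Dh$ is trivial outside $E$. For any $k\in\Ham_c(\R^2)$, the chain rule and the invariance of area give $\rho(k^{-1})=-\rho(k)$ and
\begin{equation}\label{eq:local}
|\rho(kh)-\rho(k)-\rho(h)|\le\Delta\area(E),\qquad
|\rho(khk^{-1})-\rho(h)|\le2\Delta\area(E).
\end{equation}
For the second inequality, note that $\rho(khk^{-1})$ is the integral over $E$ of $\tau\bigl(\widetilde Dk(h(x))\,\widetilde Dh(x)\,\widetilde Dk(x)^{-1}\bigr)$, and that $\tau(\widetilde Dk(h(x)))$ and $\tau(\widetilde Dk(x))$ have the same integral over $E$.

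Let $B'$ be a disc supporting $a$ and $b$. By~\eqref{eq:local}, $|\rho([a^n,b^n])|\le3\Delta\area(B')$ for all $n$. The identities $[uv,w]=u[v,w]u^{-1}[u,w]$ and $[u,vw]=[u,v]\,v[u,w]v^{-1}$ show that $[a^n,b^n]$ is a product of $n^2$ conjugates of $f$. Each of them is supported in a disc of the same area as $B$. Using~\eqref{eq:local} again,
\[
n^2|\rho(f)|\le3\Delta\area(B')+3n^2\Delta\area(B).
\]
Divide by $n^2$ and let $n\to\infty$.
\end{proof}

\section{Positive Result Propositions and Lemmas}\label{app:positive}

In this appendix $G$ is a group of bijections of a set, and $u\sim v$ means that $u$ and $v$ are conjugate in $G$. We use the notation of Section~\ref{sec:notation}.

\subsection{Three Lemmas}

\begin{lemma}[Disjointness]\label{lem:disjoint}
For any trap, the ten sets $P_k,Q_k$, $0\le k\le4$, are pairwise disjoint. The sets $P_0=W$ and $Q_1,\dots,Q_4$ lie in $U^+$, and the other five lie in $U$.
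\end{lemma}

\begin{proof}
Positive powers of $b$ map $U\cup U^+$ into $U$, and positive powers of $\beta$ map it into $U^+$. This gives the inclusions. For $0\le j<k$ it also gives
\[
b^j(U^+)\cap b^k(U^+)=b^j\bigl(U^+\cap b^{k-j}(U^+)\bigr)=\emptyset,
\]
and likewise $\beta^j(U)\cap\beta^k(U)=\emptyset$. The first identity separates $P_1,\dots,P_4$ and $Q_0=b^5(W)$ from one another. The second separates the sets $Q_k\subseteq\beta^k(U)$. Finally, $Q_k\cap W\subseteq\beta^k\bigl(U\cap\beta^{4-k}(U^+)\bigr)=\emptyset$ for $k\le4$.
\end{proof}

For $\eta\in G(W)$ and $0\le k\le 4$, define copies of $\eta$ on $P_k$ and $Q_k$ by
\[
p_k(\eta)=b^k\eta b^{-k},\qquad q_k(\eta)=(\beta^kb^5)\,\eta\,(\beta^kb^5)^{-1}.
\]
The maps $p_k$ and $q_k$ are homomorphisms. By Lemma~\ref{lem:disjoint}, any two distinct ones have commuting images. Write
\[
q(h_0,\dots,h_4)=q_0(h_0)\cdots q_4(h_4).
\]

\begin{lemma}[Collecting; cf.~{\cite[Lemma 2.5]{BIP}}]\label{lem:collect}
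Suppose that $t\in G$ agrees with $\beta$ on $Q_0\cup\dots\cup Q_3$. Then for all $h_0,\dots,h_4\in G(W)$,
\[
t\,q(h_0,\dots,h_4)\sim t\,q_0(h_4h_3h_2h_1h_0).
\]
\end{lemma}

\begin{proof}
The hypothesis gives $q_k(\eta)\,t=t\,q_{k-1}(\eta)$ for $1\le k\le4$. Moving the last factor to the front is a conjugation, so
\[
t\,q_0(h_0)\cdots q_k(h_k)\sim q_k(h_k)\,t\,q_0(h_0)\cdots q_{k-1}(h_{k-1})
=t\,q_0(h_0)\cdots q_{k-2}(h_{k-2})\,q_{k-1}(h_kh_{k-1}).
\]
Apply this for $k=4,3,2,1$.
\end{proof}

\begin{lemma}[Reordering]\label{lem:reorder}
If $g$ is a product of two commutators in a group $H$, then there are $\eta_1,\dots,\eta_4\in H$ with
\[
\eta_4\eta_3\eta_2\eta_1\,g=\eta_3\eta_4\eta_1\eta_2 .
\]
\end{lemma}

\begin{proof}
Write $g=g_1g_2$ with $g_1,g_2$ commutators. Choose $\eta_1,\eta_2$ with $[\eta_1^{-1},\eta_2^{-1}]=g_1$, and put $s=\eta_1\eta_2=\eta_2\eta_1g_1$. Choose $\eta_3,\eta_4$ with $[\eta_3^{-1},\eta_4^{-1}]=sg_2s^{-1}$. Then
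\[
\eta_4\eta_3\eta_2\eta_1g=\eta_4\eta_3\,sg_2=\eta_4\eta_3\,[\eta_3^{-1},\eta_4^{-1}]\,s=\eta_3\eta_4\,s .\qedhere
\]
\end{proof}

\subsection{Proof of the Criterion}

\begin{proof}[Proof of Proposition~\ref{prop:criterion}]
It suffices to find $\gamma\in G$ with $b\gamma\sim\beta\gamma$. Indeed, $c(b\gamma)c^{-1}=fb\gamma$ means that $f=[c,b\gamma]$.

\emph{Step 1: moving the error into $W$.}
By the definition of $e$, we have $a_0ba_0^{-1}=e\beta$. Put
\[
a=\beta^5a_0b^{-5},\qquad g=\beta^4e\beta^{-4}.
\]
Then
\begin{equation}\label{eq:almost}
aba^{-1}=\beta^5(e\beta)\beta^{-5}=\beta g .
\end{equation}
By (ii), $g$ is a product of two commutators in $G(W)$. Furthermore, $a=\beta^5(e\beta)^{-5}a_0$, and
\[
(e\beta)^5\beta^{-5}=e\,(\beta e\beta^{-1})\cdots(\beta^4e\beta^{-4})\in G(U^+).
\]
Since $a_0(K)=\varphi(K)\subseteq U$, it follows that $a=\varphi$ on $K$.

\emph{Step 2: the action of $a$ on the ten sets.}
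By~\eqref{eq:almost}, $ab^k=(\beta g)^ka$. Now $a=b^5$ on $W$, and $g$ is the identity on every $Q_j$. Hence $ab^k=\beta^kb^5$ on $W$ for $0\le k\le4$. By~\eqref{eq:wiring}, also $a\beta^kb^5=b^{\pi(k)}$ on $W$ for $1\le k\le4$. Therefore, for $\eta\in G(W)$,
\begin{equation}\label{eq:swap}
a\,p_k(\eta)\,a^{-1}=q_k(\eta)\quad(0\le k\le4),\qquad
a\,q_k(\eta)\,a^{-1}=p_{\pi(k)}(\eta)\quad(1\le k\le4).
\end{equation}

\emph{Step 3: choosing the four parameters.}
Take $\eta_1,\dots,\eta_4\in G(W)$ from Lemma~\ref{lem:reorder}, and set
\[
v=p_1(\eta_1)\,p_2(\eta_2)\,p_3(\eta_3)\,p_4(\eta_4),\qquad
\gamma=g\,v\,q(\id,\eta_2,\eta_1,\eta_4,\eta_3).
\]
By~\eqref{eq:swap}, conjugation by $a$ sends the three factors of $\gamma$ to $q_0(g)$, $q(\id,\eta_1,\eta_2,\eta_3,\eta_4)$ and $v$, respectively. Thus
\[
a\gamma a^{-1}=v\,q(g,\eta_1,\eta_2,\eta_3,\eta_4).
\]
Put $t=\beta gv$, which agrees with $\beta$ on every $Q_k$. By~\eqref{eq:almost} and Lemma~\ref{lem:collect},
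\begin{align*}
a(b\gamma)a^{-1}&=t\,q(g,\eta_1,\eta_2,\eta_3,\eta_4)\ \sim\ t\,q_0(\eta_4\eta_3\eta_2\eta_1g),\\
\beta\gamma&=t\,q(\id,\eta_2,\eta_1,\eta_4,\eta_3)\ \sim\ t\,q_0(\eta_3\eta_4\eta_1\eta_2).
\end{align*}
The right-hand sides are equal by Lemma~\ref{lem:reorder}. Hence $b\gamma\sim\beta\gamma$.
\end{proof}

\section{The Line}\label{app:line}

Write $T_\lambda(x)=x+\lambda$. We use Herman's theorem~\cite{Herman} in the following form. Let $\alpha$ be the golden mean. An increasing smooth diffeomorphism of $\R$ that commutes with $T_1$ and has translation number $\alpha$ equals $M^{-1}T_\alpha M$, for some increasing smooth diffeomorphism $M$ commuting with $T_1$.

\begin{proof}[Proof of Proposition~\ref{prop:line}]
After conjugation, $f$ is supported in $(0,1)$. Form the disjointly supported products
\[
c=\prod_{n\ge0}T_nfT_{-n},\qquad \tilde f=\prod_{n\in\mathbb Z}T_nfT_{-n}.
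\]
The translation number of $T_\lambda\tilde f$ is continuous in $\lambda$ and differs from $\lambda$ by a bounded amount. So for some $\lambda$ it equals $\alpha$, and $T_\lambda\tilde f=M^{-1}T_\alpha M$. Since $[c,T_1]=f$, we have $[T_\lambda c,T_1]=T_\lambda fT_{-\lambda}$.

Conjugate the pair $(T_\lambda c,T_1)$ by a diffeomorphism equal to $\id$ near $-\infty$ and to $M$ near $+\infty$. The new pair equals $(T_\lambda,T_1)$ near $-\infty$ and $(T_\alpha,T_1)$ near $+\infty$.

Let $\xi$ be a smooth vector field on $\R$ that is positive on $(0,1)$ and zero elsewhere, and transport the pair to $(0,1)$ by an integral curve $\R\to(0,1)$ of $\xi$. Near each endpoint, each of the two maps has the form $\Flow(s\xi)$ for some $s$. Both therefore extend by the identity to elements of $\Diff_c^\infty(\R)_0$. Their commutator is the conjugate of $f$ by an increasing diffeomorphism $\R\to(0,1)$, and on $[0,1]$ this diffeomorphism agrees with a compactly supported one. Hence $f$ is a commutator.
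\end{proof}

\end{document}
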